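# When Does a Divergence Function Determine Its Convex Representation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's divergence $\mathcal D_\Phi^{(\alpha)}$ is built from a coordinate system, a strictly convex function $\Phi$, and a mixture parameter $\alpha$. We ask when two such triples give the same divergence:
$$\mathcal D_\Psi^{(\gamma)}(Tx,Ty)=\mathcal D_\Phi^{(\alpha)}(x,y).$$
This equation is solved in every finite dimension and for all real $(\alpha,\gamma)\ne(0,0)$, with $T$ an arbitrary homeomorphism and with no more smoothness than is needed to define the two sides. Besides affine changes and the Legendre duality of Bregman divergences, there are exactly two families of solutions. Up to quadratic summands, one comes from the log-determinants of symmetric cones and the other from Amari's alpha-divergence. Thus referential and representational duality agree at the level of the divergence, for one $\alpha\neq\pm1$, only in the first family. The second contains all divergences that are of both Bregman and Jensen type. For smooth nondegenerate generators in dimension at least two, the list stays the same, up to scale, when one divergence is only required to be a function of the other.

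## 1 Introduction

A divergence is a function of two points and does not depend on how the points are labeled. Its construction from a convex function does depend on the labeling, because points have to be mixed. Write $a=\frac{1-\alpha}2$ and $b=\frac{1+\alpha}2$. Zhang (2004) studied the family
$$\mathcal D_\Phi^{(\alpha)}(x,y)=\frac{a\Phi(x)+b\Phi(y)-\Phi(ax+by)}{ab},\qquad \alpha\in\mathbf R. \tag{1.1}$$
Its members with $\alpha\ne\pm1$ will be called Jensen divergences. The limiting members are the Bregman divergences
$$\mathcal D_\Phi^{(1)}(x,y)=\mathcal D_\Phi^{(-1)}(y,x)=\Phi(x)-\Phi(y)-\langle x-y,\nabla\Phi(y)\rangle. \tag{1.2}$$

Zhang distinguished referential duality, $\alpha\leftrightarrow-\alpha$, from representational duality, $(x,\Phi)\leftrightarrow(\nabla\Phi(x),\Phi^*)$. Performing both preserves the induced metric and connections for every $\alpha$, and it preserves the divergence itself when $\alpha=\pm1$. A second coincidence occurs in the same paper. Amari's alpha-divergence appears once as a Jensen divergence in logarithmic coordinates and again as a Bregman divergence in power coordinates.

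Are there other coincidences of this kind, or can the coordinates, the convex function, and the parameter otherwise be read off from the divergence? This amounts to solving
$$\mathcal D_\Psi^{(\gamma)}(Tx,Ty)=\mathcal D_\Phi^{(\alpha)}(x,y) \tag{1.3}$$
with $\Phi,\Psi,T,\alpha,\gamma$ all unknown.

### 1.1 Known Coincidences and Earlier Uniqueness Results.

The Bregman form of the alpha-divergence is classical (Amari & Nagaoka, 2000). Amari (2009) characterized this divergence, among decomposable divergences on positive measures, as being both a Bregman divergence and an $f$-divergence. The behavior of matrix log-determinant divergences under inversion is also known (see Chebbi & Moakher, 2012).

Three special cases of equation 1.3 have been treated. When both sides are Bregman divergences, it reduces to the familiar uniqueness of dual affine coordinates; Fall, Barat, and Dobigeon (2026) give a version with a conformal factor. When $\Psi=\Phi$ is a trace function of positive-definite matrices and $\gamma=\alpha$, Molnár, Pitrik, and Virosztek (2016) determined the surjective solutions under growth conditions on the generator. In one dimension, it is an instance of a functional equation from the theory of means, studied under differentiability assumptions by Kiss (2022) and by Kiss and Tóth (2026). We know of no earlier treatment of general generators in several variables with a Jensen divergence on either side.

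The main result of this article, proposition 6, solves equation 1.3 for all $(\alpha,\gamma)\neq(0,0)$. It gives characterizations of symmetric cones (corollary 1) and of the alpha-divergence (corollary 2) that assume no homogeneity, invariance, or decomposability. Proposition 7 allows an unknown function to be applied to one side.

Three tools are borrowed. Gaining regularity by averaging a functional equation is a standard device (Járai, 2005). The fourth-order tensor of section 2.4 is that of Ma, Trudinger, and Wang (2005) and Kim and McCann (2010); it was related to the divergences 1.1 by Khan and Zhang (2020). The passage from a parallel cubic form to a Jordan algebra is due to Hildebrand (2014).

## 2 Equal Divergences on Finite-Dimensional Space

In this section we list the solutions (proposition 1), derive smoothness from the equation (proposition 2), and settle the case of equal parameters (proposition 3). The remaining cases are decided by a fourth-order relation (propositions 4 to 6).

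### 2.1 Four Families of Coincidences.

A *generator* is a real function on a connected open subset of $\mathbf R^n$ that is strictly convex on some ball around each point. It is assumed differentiable only when used with the parameter $\pm1$. Let $\Phi$ and $\Psi$ be generators on $S$ and $\tilde S$. A *coincidence* is a homeomorphism $T:S\to\tilde S$ for which equation 1.3 holds on a neighborhood of the diagonal of $S\times S$.

By *normalization* we mean making invertible affine changes of coordinates in $S$ and $\tilde S$ and adding affine functions to $\Phi$ and $\Psi$. We put $\tilde a=\frac{1-\gamma}2$ and $\tilde b=\frac{1+\gamma}2$. The conjugate is given by $\Phi^*(\nabla\Phi(x))=\langle x,\nabla\Phi(x)\rangle-\Phi(x)$. Smooth means $C^\infty$.

**Proposition 1.** *The following are coincidences, as are their restrictions to connected open sets.*

*i. $\gamma=\alpha$, $T$ is the identity, and $\Psi=\Phi$.*

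*ii. $\gamma=-\alpha=\pm1$, $T=\nabla\Phi$ is injective, and $\Psi=\Phi^*$.*

*iii. $\gamma=-\alpha$, $T=\nabla\Phi$, $\Psi=\Phi^*$, and*
$$\Phi(\xi_0,\xi_1,\dots,\xi_k)=\tfrac12|\xi_0|^2-\sum_{j=1}^k w_j\log\det\xi_j . \tag{2.1}$$
*Here $\xi_0\in\mathbf R^{n_0}$, $n_0\ge0$, $k\ge0$, $w_j>0$, and each $\xi_j$ with $j\ge1$ lies in the open symmetric cone of a simple Euclidean Jordan algebra.*

*iv. For some $0\le k\le n$, and with $r=(1-\alpha\gamma)/2$,*
$$\Phi(x)=\sum_{i\le k}e^{x^i}+\frac12\sum_{i>k}(x^i)^2,\qquad \Psi(X)=\sum_{i\le k}\frac{(rX^i)^{1/r}}{1-r}+\frac12\sum_{i>k}(X^i)^2, \tag{2.2}$$
*while $(Tx)^i=e^{rx^i}/r$ for $i\le k$ and $(Tx)^i=x^i$ for $i>k$. Here either $|\gamma|=1\ne|\alpha|$, or $\alpha=0$, or $k=0$.*

**Proof.** Part i is trivial, and part ii is Legendre duality. Divergences add over direct sums, and the generator $\frac12|x|^2$ gives $\frac12|x-y|^2$ for every parameter. So it suffices to consider one nonquadratic summand.

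If $\Phi=-w\log\det$, then $\nabla\Phi(x)=-wx^{-1}$ with respect to the trace form, and $\Phi^*(u)=-w\log\det(-u)+\text{const}$. Part iii is therefore the identity
$$\det x\,\det y\,\det(bx^{-1}+ay^{-1})=\det(ax+by).$$
The quadratic representation of $x^{-1/2}$ reduces this to the case where $x$ is the unit element, and there it follows from the spectral decomposition of $y$ (Faraut & Korányi, 1994, chapters II and III).

For part iv, let $n=k=1$. If $\gamma=1$, then $r=a$, $\Psi(Tx)=e^x/b$, and $\Psi'(Tx)=e^{bx}/b$. Both sides of equation 1.3 then equal $(ae^x+be^y-e^{ax+by})/(ab)$. Interchanging $x$ and $y$ gives the case $\gamma=-1$. If $\alpha=0$, then $\Psi(X)=X^2/2$, and both sides equal $2(e^{x/2}-e^{y/2})^2$. ◇

### 2.2 Smoothness as a Consequence of the Equation.

We use the following facts about a convex function $f$ on a ball (Rockafellar, 1970, sections 24 and 25; Evans & Gariepy, 1992, chapter 6). It is differentiable on a dense $G_\delta$ set of full measure, and $\nabla f$ is continuous relative to that set. At each point $z$ of the set it is *strictly differentiable*:
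$$f(z')-f(z'')=\langle\nabla f(z),z'-z''\rangle+o(|z'-z''|)\qquad(z',z''\to z).$$
Its distributional second derivatives are Radon measures, and it has a second-order Taylor expansion almost everywhere.

If $f$ is strictly convex, then $\nabla f$ is injective. Moreover, its values on a dense set of points of an open set cannot lie in an affine hyperplane, since $f$ would then be locally affine in some direction.

**Proposition 2.** *Let $T$ be a coincidence in which at least one parameter differs from $\pm1$. Then $T$ is a smooth diffeomorphism. If $\alpha=\gamma$, then $\Psi\circ T-\Phi$ is smooth. If $\alpha\ne\gamma$, then $\Phi$ and $\Psi$ are smooth and have positive-definite Hessians.*

**Proof.** Fix $x_0\in S$ and a small ball $W$ around it. Suppose first that neither parameter is $\pm1$. On $W\times W$, equation 1.3 reads
$$\frac{\Phi(ax+by)}{ab}-\frac{\Psi(\tilde aTx+\tilde bTy)}{\tilde a\tilde b}=A(x)+B(y), \tag{2.3}$$
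where
$$A=\frac{\Phi}{b}-\frac{\Psi\circ T}{\tilde b},\qquad B=\frac{\Phi}{a}-\frac{\Psi\circ T}{\tilde a}.$$
Given probability measures $\nu_0,\dots,\nu_n$ with compact support in $W$, define maps $F$ and $\tilde F$ into $\mathbf R^n$ by
$$F_i(x)=\int\frac{\Phi(ax+by)}{ab}\,d(\nu_i-\nu_0)(y),\qquad \tilde F_i(X)=\int\frac{\Psi(\tilde aX+\tilde bTy)}{\tilde a\tilde b}\,d(\nu_i-\nu_0)(y).$$
Equation 2.3 gives
$$F=\tilde F\circ T+\text{const}. \tag{2.4}$$

*First derivatives.* By Baire's theorem, there is a dense set of $y\in W$ for which $\Phi$ is differentiable at $ax_0+by$ and $q(y)=\nabla\Psi(\tilde aTx_0+\tilde bTy)$ exists. Choose $y_0,\dots,y_n$ in this set with the $q(y_i)$ affinely independent, and let $\nu_i$ be the point mass at $y_i$. Then $F$ and $\tilde F$ are strictly differentiable at $x_0$ and $Tx_0$, respectively, and $D\tilde F(Tx_0)$ is invertible. As $x,x'\to x_0$, equation 2.4 yields
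$$DF(x_0)(x-x')+o(|x-x'|)=D\tilde F(Tx_0)(Tx-Tx')+o(|Tx-Tx'|).$$
Hence $|Tx-Tx'|=O(|x-x'|)$, and $T$ is strictly differentiable at $x_0$. Since $x_0$ was arbitrary, $T$ is $C^1$. By symmetry, so is $T^{-1}$.

*Higher derivatives.* Suppose $T$ is a $C^k$ diffeomorphism with $k\geq 1$. Replace the point masses by smooth densities so concentrated near the $y_i$ that $D\tilde F(Tx_0)$ remains invertible. Up to linear substitutions, $F$ is now a convolution of $\Phi$ with smooth functions, and $\tilde F$ is a convolution of $\Psi$ with compactly supported $C^{k-1}$ functions. So $F$ is smooth. Because the second derivatives of $\Psi$ are measures, $\tilde F$ is $C^{k+1}$. By equation 2.4 and the inverse function theorem, $T$ is $C^{k+1}$ near $x_0$. Induction shows that $T$ is smooth.

*The generators.* Integrating equation 2.3 against a smooth probability density in $y$ now shows that $A$ is smooth. Similarly, $B$ is smooth. If $\alpha=\gamma$, then $\Psi\circ T-\Phi=-bA$, and we are done. If $\alpha\ne\gamma$, the identity
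$$\tilde bA-\tilde aB=\frac{a-\tilde a}{ab}\,\Phi$$
shows that $\Phi$ is smooth, and hence so is $\Psi$. Differentiating equation 2.3 in $x$ and $y$ gives
$$\Phi''(m)=DT(x)^\top\,\Psi''(T\tilde m)\,DT(y),\qquad m=ax+by,\quad \tilde m=T^{-1}(\tilde aTx+\tilde bTy). \tag{2.5}$$
Together with its special case $x=y$, this shows that $\Phi''(m)$ and $\Phi''(\tilde m)$ have the same rank. Since $a\ne\tilde a$, the map $(x,y)\mapsto(m,\tilde m)$ is a local diffeomorphism at the diagonal. The rank is therefore locally constant. It equals $n$ by the constant rank theorem, because $\nabla\Phi$ is locally injective.

*One Bregman divergence.* By exchanging the two sides or the two arguments, we may assume $\gamma=1$ and $|\alpha|\neq1$. With $U=\nabla\Psi\circ T$, equation 1.3 takes the form
$$\frac{\Phi(ax+by)}{ab}=\langle Tx,Uy\rangle+A(x)+B(y)$$
for some continuous $A$ and $B$. Choose smooth probability densities $\nu_i$ for which the vectors $\int U\,d\nu_i$ are affinely independent. Integration in $y$ against $\nu_i-\nu_0$ shows that $T$ is smooth. Since $T(W)$ is open, the same argument in $x$ shows that $U$ is smooth. Integration against a single density shows that $A$ and $B$ are smooth, and setting $x=y$ shows that $\Phi$ is smooth.

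Consequently $\Phi''(ax+by)=DT(x)^\top DU(y)$. By the constant rank theorem, $\Phi''$ is invertible on a dense set. Fixing one of $x,y$ and varying the other, we find that $DT$ and $DU$ are invertible everywhere. Thus $\nabla\Psi=U\circ T^{-1}$ is smooth, and both Hessians are nonsingular. ◇

### 2.3 Equal Parameters.

When $\alpha=\gamma$, the generators need not be smooth. Nevertheless, any asymmetry in the mixture makes the coordinates rigid.

**Proposition 3.** *If $T$ is a coincidence with $\gamma=\alpha\ne0$, then $T$ and $\Psi\circ T-\Phi$ are affine. If $\gamma=-\alpha=\pm1$, then after normalization it belongs to family ii.*

**Proof.** Put $\eta=\Psi\circ T-\Phi$ and $U=\nabla\Psi\circ T$.

If $\alpha=\gamma=1$, then $\langle x,\nabla\Phi(y)\rangle-\langle Tx,Uy\rangle$ is locally a function of $x$ plus a function of $y$. Taking differences over $n+1$ points $y_i$ with affinely independent $Uy_i$ shows that $T$ is affine. Then expression 1.2 vanishes for $\eta$, so $\eta$ is affine. The case $\alpha=\gamma=-1$ is symmetric.

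If $\gamma=-\alpha=\pm1$, then $\nabla\Phi$ maps a small ball homeomorphically onto an open set, on which $\Phi^*$ is a differentiable generator. The preceding case applies to $T\circ(\nabla\Phi)^{-1}$. The resulting affine maps and functions agree on overlapping balls, and $S$ is connected.

Now let $\alpha=\gamma\notin\{0,\pm1\}$. By proposition 2, $T$ and $\eta$ are smooth. With $x=m-bsv$ and $y=m+asv$, equation 1.3 becomes
$$\Psi(aTx+bTy)-\Psi(Tm)=a\eta(x)+b\eta(y)-\eta(m).$$
Every smooth $f$ satisfies
$$af(x)+bf(y)-f(m)=\frac{ab}2s^2\,\partial_v^2f(m)+\frac{ab(a-b)}6s^3\,\partial_v^3f(m)+O(s^4).$$
For almost every $m$, we also have $\Psi(Tm+z)-\Psi(Tm)=\langle U(m),z\rangle+O(|z|^2)$. Since $a\ne b$, comparison of coefficients and polarization give, almost everywhere and for all $v,w$,
$$\langle U,\partial_v^2T\rangle=\partial_v^2\eta,\qquad \langle U,\partial_w\partial_v^2T\rangle=\partial_w\partial_v^2\eta. \tag{2.6}$$

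Differentiate the first relation in the sense of distributions and subtract the second. This gives $\langle\partial_wU,\partial_v^2T\rangle=0$ for all $w$. In terms of the smooth vector field $V=(\partial_v^2T)\circ T^{-1}$ on $\tilde S$, it says that
$$\sum_jV^j\,\partial_j(\partial_i\Psi)=0\qquad(i=1,\dots,n)$$
as distributions. Suppose $V$ is nonzero at some point, and choose local coordinates in which $V$ is the first coordinate field. Then $\nabla\Psi$ agrees almost everywhere with a function independent of the first coordinate. By Fubini's theorem, this contradicts its injectivity. So $\partial_v^2T=0$ for all $v$, and equation 2.6 gives $\partial_v^2\eta=0$. ◇

**Example 2.3.1.** The condition $\alpha\ne0$ is needed. Let $\Phi(x)=f(e^{x^1}+e^{x^2})$, where $f$ is any strictly increasing convex function. Put $\xi(x)=(e^{x^1/2},e^{x^2/2})$. Then
$$\mathcal D_\Phi^{(0)}(x,y)=2f(|\xi(x)|^2)+2f(|\xi(y)|^2)-4f(\langle\xi(x),\xi(y)\rangle).$$
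Small rotations of $\xi$ preserve this divergence and are not affine in $x$.

### 2.4 The Fourth-Order Relation.

Let $\Phi$ be smooth with positive-definite Hessian, and let subscripts on $\Phi$ denote partial derivatives. Put $g_{ij}=\Phi_{ij}$ and $C_{ijk}=\Phi_{ijk}$. The Levi-Civita connection $\hat\nabla$ of $g$ has Christoffel symbols $\frac12C^k_{ij}$. Define self-adjoint operators $C_v$ by $g(C_vu,w)=C(u,v,w)$, and define tensors
$$\begin{aligned}
K_{ijkl}&=\sum_{p,q}C_{ijp}\,g^{pq}\,C_{qkl},\\
N_{ijkl}&=\hat\nabla_lC_{ijk}=\Phi_{ijkl}-\tfrac12(K_{ijkl}+K_{ikjl}+K_{iljk}),\\
P_{ijkl}&=\tfrac12(K_{ikjl}+K_{iljk}-K_{ijkl}),\\
G_{ijkl}&=g_{ij}g_{kl}+g_{ik}g_{jl}+g_{il}g_{jk}.
\end{aligned}$$
Both $N$ and $G$ are totally symmetric. A tilde marks the corresponding tensor of $\Psi$, pulled back by $T$. The constant $c$ below is zero until section 3.3.

**Proposition 4.** *Let $\Phi$ and $\Psi$ be smooth with positive-definite Hessians, and let $T$ be a smooth diffeomorphism. Write $D=\mathcal D_\Phi^{(\alpha)}(x,y)$, and suppose that*
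$$\mathcal D_\Psi^{(\gamma)}(Tx,Ty)=D+cD^2+O(|x-y|^5).$$
*Then $\tilde g=g$, $\gamma\tilde C=\alpha C$, and*
$$(1-\gamma^2)(\tilde N+\tilde P)=(1-\alpha^2)(N+P)-8cG. \tag{2.7}$$
*In particular, if $\gamma\ne0$ and $t=\alpha/\gamma\ne1$, then*
$$(1+\alpha\gamma)N+(1+t)P=\frac{8c}{1-t}\,G. \tag{2.8}$$

**Proof.** The two divergences agree through third order, so they induce the same metric and the same pair of connections (Eguchi, 1983). For $D$, the metric is $g$ and the difference of the connections is $\alpha C$ (Zhang, 2004, proposition 2). This proves the first two claims.

Let $H(x,y)$ be the matrix with entries $-\partial_{x^i}\partial_{y^k}D$. Let $Q_{ijkl}$ be the $(i,k)$ entry of
$$\partial_{y^l}\big(\partial_{x^j}H\cdot H^{-1}\big)H=\partial_{x^j}\partial_{y^l}H-\partial_{x^j}H\cdot H^{-1}\cdot\partial_{y^l}H$$
at $x=y$. A coordinate change multiplies $H$ on the left by a Jacobian depending only on $x$ and on the right by one depending only on $y$. The left-hand expression therefore shows that $Q$ is a tensor.

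For every $\alpha$ we have $H=\Phi''(ax+by)$, whence
$$Q_{ijkl}=ab\,(\Phi_{ijkl}-K_{ijkl})=\frac{1-\alpha^2}4(N+P)_{ijkl}.$$
Since $D^2=\frac14g(x-y,x-y)^2+O(|x-y|^5)$, adding $cD^2$ changes $Q$ by $-2cG$. This proves equation 2.7.

If $\gamma\neq0$, then $\tilde C=tC$, $\tilde N=tN$, and $\tilde P=t^2P$. Equation 2.8 follows from
$$(1-\alpha^2)-(1-\gamma^2)t=(1-t)(1+\alpha\gamma),\qquad (1-\alpha^2)-(1-\gamma^2)t^2=1-t^2. \qquad\diamond$$

**Remark 2.4.1.** Suppose $\tilde g=g$ and $\tilde C=tC$ for a constant $t$. The transformation law of the Christoffel symbols gives
$$\partial_i\partial_jT=\frac{1-t}2\sum_kC_{ij}^k\,\partial_kT. \tag{2.9}$$
A solution of this linear system is determined by its value and derivative at one point. Once $T$ is known, $\tilde g=g$ determines $\Psi''$. Thus *$\Phi$ and $t$ determine $T$ and $\Psi$ up to normalization*.

For $t=1$, we get the identity and $\Psi=\Phi$. The pair $T=\nabla\Phi$, $\Psi=\Phi^*$ corresponds to $t=-1$. If $\Phi=\sum_i\phi_i(x^i)$, we may take $T^i=\int(\phi_i'')^{(1-t)/2}dx^i$, and then $\Psi$ is also separable.

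**Proposition 5.** *Let $\Phi$ be a smooth generator with positive-definite Hessian.*

*(a) If $N=0$, then after normalization $\Phi$ is a restriction of a function of the form 2.1.*

*(b) If $P$ is totally symmetric at a point, then $C$ is diagonal in some orthonormal basis at that point.*

*(c) If $N=-\kappa P$ for a constant $\kappa\ne0$, then near each point, after normalization, $\Phi=\sum_i\phi_i(x^i)$, where each $\phi_i$ solves*
$$\phi''''=\frac{3-\kappa}2\,\frac{(\phi''')^2}{\phi''}. \tag{2.10}$$

**Proof.** (a) We use the following result of Hildebrand (2014, lemmas 3.3 and 3.6 of the arXiv version). If $\Phi$ is $C^5$ with nondegenerate Hessian and $N=0$, then at any point $x_0$ the product $u\bullet v=-\frac12C_uv$ makes the tangent space a Jordan algebra $J$. Its multiplication operators $L_u$ are $g$-self-adjoint. For small $z$, up to an affine function,
$$\Phi(x_0+z)=\sum_{l\ge2}\frac{(-1)^l}{l}\,g(z,z^{l-1}).$$

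Let $J_0=\{u:L_u=0\}$. By self-adjointness, all products lie in $J_0^\perp$. If $u^2=0$, the Jordan identity $L_{u^3}=3L_{u^2}L_u-2L_u^3$ gives $L_u^3=0$, and hence $u\in J_0$. So $J_0^\perp$ has no nonzero nilpotent element. It is therefore semisimple and has a unit (Schafer, 1966, chapter IV), and thus is a Euclidean Jordan algebra.

Such an algebra is an orthogonal sum of simple ideals. On the $j$th ideal, with unit $e_j$, the form $g$ is a positive multiple $w_j$ of the trace form (Faraut & Korányi, 1994, section III.4). The series sums to
$$\tfrac12|z_0|^2+\sum_{j\ge1}w_j\big(\operatorname{tr}z_j-\log\det(e_j+z_j)\big).$$
This gives the form 2.1 locally and shows that $\Phi$ is real analytic. Let $\Phi_0$ be the model obtained at $x_0$. Then $\Phi=\Phi_0$ on the component of $S\cap\operatorname{dom}\Phi_0$ containing $x_0$. This component is closed in $S$, because $\Phi_0\to+\infty$ at the boundary of its domain. So it is all of $S$.

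(b) The tensor $K+P$ is always totally symmetric, so here $K$ is totally symmetric. Since $g(C_vC_wu,z)=K(w,u,v,z)$, the operators $C_v$ commute. In a common orthonormal eigenbasis, the symmetry of $C$ leaves only the components $C_{iii}$.

(c) The tensor $P=-N/\kappa$ is totally symmetric, so we may choose linear coordinates in which $g$ and $C$ are diagonal at the given point. Take solutions $\phi_i$ of equation 2.10 such that $\sum_i\phi_i(x^i)$ agrees with $\Phi$ through third order there. This sum also satisfies $N=-\kappa P$. That equation expresses all fourth derivatives as smooth functions of the second and third derivatives. Uniqueness for ordinary differential equations, applied along rays, shows that the two solutions agree near the point. ◇

**Remark 2.4.2.** In terms of the arc length $ds=\sqrt{\phi''}\,dx$ and the quantity $\chi=\phi'''/(\phi'')^{3/2}$, equation 2.10 gives
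$$\frac{d\chi}{ds}=-\frac\kappa2\chi^2,\qquad \frac{(\log\phi'')''}{\phi''}=\frac{1-\kappa}2\chi^2. \tag{2.11}$$

### 2.5 The Classification.

**Proposition 6 (main result).** *Let $n\ge1$ and $(\alpha,\gamma)\ne(0,0)$. Up to normalization and exchange of the two sides, every coincidence belongs to one of the four families of proposition 1.*

**Proof.** Proposition 3 covers the cases $\alpha=\gamma$ and $|\alpha|=|\gamma|=1$. In all other cases, proposition 2 shows that proposition 4 applies with $c=0$.

Name the sides so that a parameter equal to $\pm1$, if there is one, is $\gamma$, and a parameter equal to $0$, if there is one, is $\alpha$. Then $\gamma\ne0$, $t=\alpha/\gamma\ne1$, and
$$(1+\alpha\gamma)N+(1+t)P=0.$$
By remark 2.4.1, it suffices to show that $\Phi$ occurs in proposition 1 with these values of $\alpha$ and $\gamma$.

If $t=-1$, then $1+\alpha\gamma=1-\alpha^2\ne0$. Thus $N=0$, and proposition 5(a) gives family iii.

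If $t\ne-1$ and $\alpha\gamma=-1$, then $P=0$. Since $P(v,v,v,v)=\frac12g(C_vv,C_vv)$, it follows that $C=0$. This is family iv with $k=0$.

Otherwise, proposition 5(c) applies with
$$\kappa=\frac{1+\alpha/\gamma}{1+\alpha\gamma}\ne0.$$
Observe that $\kappa=1$ exactly when $\alpha=0$ or $|\gamma|=1$. In that case, equation 2.11 says that each $\log\phi_i''$ is affine. After normalization, each $\phi_i$ is then $e^x$ or $x^2/2$. So $\Phi$ has the form 2.2 locally, and hence on all of $S$ by analyticity. This is family iv.

Finally, suppose $\kappa\ne1$, so that neither parameter is $\pm1$. Locally $\Phi$, $T$, and $\Psi$ are separable. Taking $x$ and $y$ to differ in a single coordinate gives a one-dimensional coincidence between summands $\phi$ and $\psi$. Apply $\partial_x\partial_y\log$ to equation 2.5 for this coincidence, and divide by equation 2.5 itself:
$$ab\,\frac{(\log\phi'')''}{\phi''}(m)=\tilde a\tilde b\,\frac{(\log\psi'')''}{\psi''}(T\tilde m).$$
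The variables $m$ and $\tilde m$ are independent near the diagonal, so both sides are locally constant. The second relation in equation 2.11 shows that $\chi$ is constant, and the first then forces $\chi=0$. Hence $\Phi$ is quadratic, which is again family iv with $k=0$. ◇

## 3 Characterizations and an Ordinal Extension

### 3.1 Biduality and Symmetric Cones.

We first determine when Zhang's two dualities agree on the divergence itself. The result includes $\alpha=0$.

**Corollary 1.** *Let $\Phi$ be differentiable and strictly convex on an open convex set. The identity*
$$\mathcal D_{\Phi^*}^{(-\alpha)}(\nabla\Phi(x),\nabla\Phi(y))=\mathcal D_\Phi^{(\alpha)}(x,y)$$
*holds near the diagonal for some $\alpha\ne\pm1$ if and only if $\Phi$ has the form 2.1 after normalization. It then holds for every $\alpha$.*

**Proof.** Sufficiency is proposition 1. Conversely, proposition 2 shows that $\nabla\Phi$ is a smooth diffeomorphism. For this map $\tilde C=-C$, so $\tilde N=-N$ and $\tilde P=P$. Equation 2.7 gives $N=0$, and proposition 5(a) applies. ◇

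**Remark 3.1.1.** Without the quadratic summand, and up to scale, these are the self-scaled barriers of conic optimization, as classified by Hauser and Güler (2002). In corollary 1, the cone and the logarithmic homogeneity are both part of the conclusion.

### 3.2 Divergences of Both Bregman and Jensen Type.

**Corollary 2.** *Let $\Phi$ be any generator, and let $\alpha\ne\pm1$. Then $\mathcal D_\Phi^{(\alpha)}$ is a Bregman divergence in some coordinate system, near the diagonal, if and only if $\Phi$ has the form 2.2 after normalization. In that case, with $p_i=e^{x^i}$ and $q_i=e^{y^i}$,*
$$\mathcal D_\Phi^{(\alpha)}(x,y)=\frac1{ab}\sum_{i\le k}\big(ap_i+bq_i-p_i^aq_i^b\big)+\frac12\sum_{i>k}(x^i-y^i)^2,$$
*which is Amari's alpha-divergence plus a Euclidean term.*

**Proof.** Only family iv admits $|\gamma|=1\ne|\alpha|$, and the proof of proposition 6 gives $\Phi$ the first of the two forms in equation 2.2. The converse is proposition 1. ◇

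**Example 3.2.1.** On a regular minimal exponential family with cumulant function $\Phi$, the Rényi divergence of order $a>0$, $a\ne1$, equals $a\,\mathcal D_\Phi^{(1-2a)}$ (Nielsen & Nock, 2011). It is therefore a Bregman divergence in some parameterization exactly when the family is an affine image of a product of Poisson families and Gaussian location families.

**Remark 3.2.2.** Zhang's functional $\mathcal D_{f,\rho}^{(\alpha)}(p,q)$ is the integral of $\mathcal D_f^{(\alpha)}(\rho(p),\rho(q))$ over the sample space. Suppose that two such functionals, with continuous strictly increasing $\rho$ and $\tilde\rho$, agree on the unnormalized densities of a finite measure space. Constant densities then give equation 1.3 with $n=1$ and $T=\tilde\rho\circ\rho^{-1}$. So proposition 6 also classifies the coincidences among these functionals, unless both parameters vanish.

### 3.3 Divergences Related by an Unknown Function.

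Nearest-neighbor rules and nonmetric scaling use only the rank order of the values of a divergence. One might expect this weaker information to admit more representations. In dimension at least two, it does not.

**Proposition 7.** *Let $n\ge2$ and $(\alpha,\gamma)\ne(0,0)$. Let $\Phi$ and $\Psi$ be smooth generators with positive-definite Hessians, and let $T:S\to\tilde S$ be a homeomorphism. Suppose that near the diagonal*
$$\mathcal D_\Psi^{(\gamma)}(Tx,Ty)=h\big(\mathcal D_\Phi^{(\alpha)}(x,y)\big)$$
*for some function $h$. Then $h$ is linear on an interval $[0,\epsilon)$. After rescaling $\Psi$, the map $T$ is therefore one of the coincidences in proposition 6.*

**Proof.** *Regularity.* Write $D=\mathcal D_\Phi^{(\alpha)}$, and let $d$ and $\tilde d$ be the Riemannian distances of the two Hessian metrics. Work in a small relatively compact ball, and put $\omega(\delta)=\sqrt{2h(\delta^2/2)}$. For pairs with $D(x,y)=\delta^2/2$, we have, uniformly as $\delta\to0$,
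$$d(x,y)=(1+o(1))\,\delta,\qquad \tilde d(Tx,Ty)=(1+o(1))\,\omega(\delta).$$

Fix nearby points $x\ne y$. Any path from $x$ to $y$ can be cut into successive steps of divergence $\delta^2/2$, say $M$ of them, followed by a remainder of smaller divergence. On the minimizing geodesic from $x$ to $y$, we have $M\delta\to d(x,y)$. On the preimage of the minimizing geodesic from $Tx$ to $Ty$, we have $M\omega(\delta)\to\tilde d(Tx,Ty)$. In each case, apply the triangle inequality for the other distance. This gives
$$\limsup_{\delta\to0}\frac{\omega(\delta)}\delta\le\frac{\tilde d(Tx,Ty)}{d(x,y)}\le\liminf_{\delta\to0}\frac{\omega(\delta)}\delta.$$
The middle ratio is thus a positive constant, which we make equal to $1$ by rescaling $\Psi$. Now $T$ preserves distances locally, so it is a smooth isometry (Myers & Steenrod, 1939).

For $v\ne0$, the function $\sigma=\operatorname{sgn}(\tau)\sqrt{D(x,x+\tau v)}$ is a smooth coordinate near $\tau=0$. So $h(\sigma^2)$ is a smooth even function of $\sigma$. It follows that $h(u)=u+cu^2+O(u^3)$ and that $h$ is invertible near $0$. Exchanging the sides if necessary, assume $\gamma\ne0$ and put $t=\alpha/\gamma$. Proposition 4 now applies.

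If $t=1$, or if $t=-1$ and $|\alpha|=1$, then remark 2.4.1 gives family i or ii. The two divergences are then equal, as required. Two cases remain.

*The case $t=-1$, $|\alpha|\ne1$.* Equation 2.8 says that $N=\varepsilon G$ for a constant $\varepsilon$. Hence $\hat\nabla\hat\nabla C=0$, and by the Ricci identity the curvature operators annihilate $C$. For a Hessian metric these operators are $-\frac14[C_u,C_w]$ (compare Zhang, 2004, proposition 3). Thus
$$[C_u,C_w]\cdot C=0\qquad\text{for all }u,w, \tag{3.1}$$
where the operator acts on tensors as a derivation. This condition is homogeneous of degree three in $C$.

Along a geodesic with unit tangent $e$, in a parallel orthonormal frame, we have $C(s)=C(0)+s\varepsilon E$ with $E=G(e,\cdot,\cdot,\cdot)$. If $\varepsilon\ne0$, the coefficient of $s^3$ shows that $E$ itself satisfies equation 3.1. For a unit vector $w\perp e$, however,
$$E_e=I+2ee^\top,\qquad E_w=ew^\top+we^\top,\qquad [E_e,E_w]=2(ew^\top-we^\top).$$
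This infinitesimal rotation does not preserve $E(z,z,z)=3g(e,z)g(z,z)$. Hence $\varepsilon=0$. Proposition 5(a) and remark 2.4.1 give family iii, and again the divergences are equal.

*The case $t\ne\pm1$.* By equation 2.8, $P$ is totally symmetric. So the operators $C_v$ commute everywhere, and at any point there is an orthonormal basis with $C_{e_i}=\chi_ie_ie_i^\top$. In this basis the only possibly nonzero components of $P$ are $P_{iiii}=\chi_i^2/2$.

If $\alpha\gamma=-1$, the $(1,1,2,2)$ component of equation 2.8 gives $c=0$, and then $C=0$. Both generators are quadratic and $T$ is affine, so the divergences are equal.

Otherwise $N=-\kappa P+\varepsilon G$, with constants $\kappa\ne0$ and $\varepsilon$. Differentiate $[C_u,C_w]=0$ covariantly in the direction $e_i$, and take $u=e_i$ and $w=e_j$ with $j\ne i$. The result is
$$\varepsilon\chi_i\,(e_ie_j^\top-e_je_i^\top)=0.$$
If $\varepsilon\ne0$, then $C$ vanishes identically, which contradicts $N=-\kappa P+\varepsilon G$. So $\varepsilon=0$, and proposition 5(c) applies.

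If $C=0$ near some point, we are done as before. If not, restrict both divergences to a coordinate line on which $\chi\ne0$. By equation 2.11, after a shift of arc length,
$$g=ds^2,\qquad C=\frac2{\kappa s}\,ds^3,\qquad \tilde C=tC.$$
For $\ell$ near $1$, the dilation $s\mapsto\ell s$ multiplies all three tensors by $\ell^2$. By the case $t=1$ of remark 2.4.1, it is affine in both coordinate systems and multiplies both generators by $\ell^2$, up to affine functions. Therefore $h(\ell^2u)=\ell^2h(u)$ for every small $u>0$ and all $\ell$ near $1$. So $h(u)/u$ is constant near $0$. ◇

**Example 3.3.1.** The condition $n\ge2$ is needed. For $\Phi(x)=-\log x$,
$$\mathcal D_\Phi^{(0)}(x,y)=4\log\cosh\frac{\log x-\log y}2.$$
This is a nonlinear function of $\frac12(\log x-\log y)^2$, which is the divergence of a quadratic generator in the coordinate $\log x$ for every $\gamma$.

## 4 General Discussion

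The metric and dual connections induced by $\mathcal D_\Phi^{(\alpha)}$ record only $g$ and the product $\alpha C$. They cannot separate the choice of reference from the choice of representation. The divergence itself almost always can. Whenever $\alpha\ne0,\pm1$, it determines $\alpha$, the affine coordinates, and $\Phi$ up to normalization, except for the generators in families iii and iv. For $\alpha=\pm1$, Legendre duality is the only further ambiguity. The two exceptional families, one known from conic optimization and the other from invariant statistics, both arise from the single relation 2.8.

We have not classified the coincidences with $\alpha=\gamma=0$. Proposition 2 shows that they are smooth diffeomorphisms, and corollary 1 settles the Legendre map. Example 2.3.1 shows that their generators can involve an arbitrary, possibly nondifferentiable, function, so the four families do not exhaust that case. We also do not know whether the smoothness assumption in proposition 7 can be removed.
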